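# Information loss in Poisson shot noise: hidden Gaussian components and a critical radius for random balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies whether a multiscale Poisson shot noise field retains the point pattern that generated it. The field is the centred sum of the indicator functions of grains $x+rC$ in $\mathbb R^d$, where the pairs $(x,r)$ form a Poisson point pattern with intensity $\lambda r^{-\beta-1}dx\,dr$ and $d<\beta<2d$. For spherical grains the question is settled in this whole range. The field determines every ball if $\beta<2d-1$, and no ball if $\beta>2d-1$. If $\beta=2d-1$, it determines exactly the balls whose radius exceeds an explicit critical value, which equals $16\pi\lambda$ in the plane. The loss is explained by a structure theorem. For $\beta\ge 2d-1$ the field, although purely Poissonian, is arbitrarily close in total variation to fields with an independent Gaussian summand that carries almost all of the small-scale covariance in a given bounded window. The same holds for every bounded grain whose indicator lies in the Sobolev space $H^{d-\beta/2}$. In these cases the field obeys a Cameron–Martin theorem for compactly supported shifts, and the Hellinger criterion for singularity fails. For balls with $\beta<2d-1$, the Rényi divergence formula for Poisson patterns remains valid for the fields under bounded, locally square integrable changes of intensity.

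**Keywords:** Poisson point pattern, shot noise, random balls model, Rényi divergence, absolute continuity, Cameron–Martin theorem, Gaussian multiplicative chaos

## 1 Introduction

A Poisson point pattern (PP) is often observed only through the combined effect of its points. One records the load of a network instead of individual sessions, or the mass density of a material instead of individual grains. For inference it matters how much of the pattern survives this aggregation.

When the pattern itself is observed, the theory is complete. Extending results of Liese [Lie75] and Takahashi [Tak90], Leskelä [Les24] proved that Poisson PP distributions on any measurable space satisfy
$$R_\alpha(P_\mu\|P_{\mu'})=T_\alpha(\mu\|\mu'),\qquad \alpha>0,\tag{1.1}$$
where $R_\alpha$ is the Rényi divergence and $T_\alpha$ is the Tsallis divergence of the intensity measures. The formula transfers to every one-to-one function of the pattern. The concluding section of [Les24] asks for a theory of models that may lose information, and points to the shot noise fields of Kaj, Leskelä, Norros and Schmidt [KLNS07].

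The Poissonian scaling limit found in [KLNS07] is the generalised random field
$$X=\int 1_{x+rC}\;(\eta-\nu)(dx,dr),\qquad \nu(dx,dr)=\lambda r^{-\beta-1}dx\,dr,\qquad d<\beta<2d,\tag{1.2}$$
where $C\subset\mathbb R^d$ is a bounded set and $\eta$ is a Poisson PP with intensity $\nu$. This is the intermediate limit of the random balls model [BEK10] and, for $d=1$, of heavy-tailed traffic models [KT08]. Every location is covered by infinitely many grains. There is no measurement error, but the small grains act as noise for the large ones. It is not clear in advance whether $X$ determines even one grain.

Several earlier results bear on this question. Poissonian infinitely divisible laws admit many random absolutely continuous translations [Ros18], and changes of intensity give Girsanov theorems for shot noise [DS03]. Deterministic translations are understood for product measures [She65] and for certain Gaussian mixtures [DS15]. Small jumps can be approximated by Gaussian noise in the weak sense [AR01], or in total variation for discretely sampled Lévy processes [CDM21]. Such approximations do not decide what can be read from a field observed at all resolutions.

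### 1.1 Main contributions

The first main result (Theorem 4.1) solves the recovery problem for balls. The threshold has a simple heuristic explanation. About $t^{d-\beta}$ balls of radius of order $t$ cover a given location, and a unit sphere consists of about $t^{1-d}$ patches of diameter $t$. The squared signal-to-noise ratio of the sphere at scale $t$ is therefore of order $t^{\beta-(2d-1)}$. At $\beta=2d-1$ all scales contribute equally, and the evidence for a ball competes with the entropy of its $d+1$ parameters. This produces a critical radius, above which all balls can be recovered and below which none can.

The difficult half is impossibility, because the noise is not Gaussian and might itself be decodable grain by grain. The second main result (Theorem 3.1) excludes this for balls with $\beta\ge2d-1$, and for all grains with $1_C\in H^{d-\beta/2}$. Up to a total variation error smaller than any power of $\rho$, the grains of size below $\rho$ in a bounded window contain an independent Gaussian field with almost their full covariance. In the proof, a vanishing amount of Gaussian noise is placed at the finest scales. It converts the next scale of grains into Gaussian noise, which converts the next, and each conversion produces much more Gaussian noise than it consumes.

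Under the same assumptions, the compactly supported translations preserving the null sets of $X$ are exactly those in $H^{d-\beta/2}$ (Theorem 3.2). This gives, for every grain shape, an exact criterion for the detectability of a prescribed grain (Theorem 4.2). Finally, for balls and for bounded, locally square integrable changes of intensity, formula (1.1) carries over to the fields if and only if $\beta<2d-1$ (Theorem 5.1).

### 1.2 Outline

Section 2 fixes notation and constructs the field. Sections 3–5 state the results on Gaussian components, recovery, and divergences. Section 6 gives examples, Section 7 contains the proofs, and Section 8 concludes. Two auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Measures and function spaces

The total variation norm of a signed measure is written $\|\cdot\|$, convolution is written $*$, and $\delta_h$ is the Dirac measure at $h$. If sigma-finite measures $\mu,\mu'$ have densities $f,g$ with respect to a common measure, then
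$$T_\alpha(\mu\|\mu')=\frac1{1-\alpha}\int\big(\alpha f+(1-\alpha)g-f^\alpha g^{1-\alpha}\big),\qquad T_1(\mu\|\mu')=\int\Big(f\log\frac fg+g-f\Big),$$
and the Hellinger distance is given by $2H^2=T_{1/2}$. Besides (1.1), we use two facts from [Les24, Section 5]. If $\mu\ll\mu'$ and $H(\mu,\mu')<\infty$, then $P_\mu\ll P_{\mu'}$. If $H(\mu,\mu')=\infty$, then $P_\mu\perp P_{\mu'}$.

We write $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$, and regard the Fourier transform of a radial function as a function of $|\xi|$. The $L^2$ Sobolev space of order $\sigma$ is $H^\sigma$, and $|h|_\sigma^2=\int|\hat h|^2|\xi|^{2\sigma}d\xi$. For a convolution kernel $\psi$ we put $\psi_t=t^{-d}\psi(\cdot/t)$. The volume of the unit ball of $\mathbb R^n$ is $\omega_n$. The letter $K$ denotes finite constants that may change from line to line and may depend on $d,\beta,\lambda,C$.

### 2.2 Random grain fields

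Throughout, $\lambda>0$, $d<\beta<2d$, and $C$ is a Borel set of positive volume contained in the unit ball. Any bounded grain is reduced to this case by changing $\lambda$. Let $\Theta=\mathbb R^d\times(0,\infty)$, let $\nu$ be as in (1.2), and put
$$k_\theta=1_{x+rC}\quad\text{for }\theta=(x,r),\qquad\qquad s=d-\beta/2\in(0,d/2).$$
For a locally finite point pattern $\eta$ on $\Theta$, define
$$X(\eta)=\lim_{n\to\infty}\Big(\int_{r>2^{-n}}k_\theta\,\eta(d\theta)-\int_{r>2^{-n}}k_\theta\,\nu(d\theta)\Big)\quad\text{in }H^{-d}_{\rm loc},\tag{2.1}$$
with $X(\eta)=0$ if the limit does not exist. The second integral is a constant function. Unless stated otherwise, $\eta$ is sampled from $P_\nu$. Then, for every $\rho>0$, only finitely many grains with $r>\rho$ meet a given bounded set. The part of $X$ formed by the grains with $r\le\rho$ is denoted by $X_{\le\rho}$.

Let $\chi_1,\chi_2,\dots$ be a partition of unity formed by the integer translates of a nonnegative function in $C_c^\infty$. The norm $\|g\|_{\mathcal E}^2=\sum_j2^{-j}\|\chi_jg\|^2_{H^{-d}}$ defines a separable Hilbert space $\mathcal E\subset H^{-d}_{\rm loc}$. We have $\|\chi_jk_\theta\|_{H^{-d}}\le K\langle\chi_j,k_\theta\rangle$ and $\int\langle\chi_j,k_\theta\rangle^2dx\le K\min(r^{2d},r^d)$. Hence
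$$\int\|k_\theta\|_{\mathcal E}^2\,\nu(d\theta)<\infty,\tag{2.2}$$
and the martingale in (2.1) converges almost surely in $\mathcal E$. The law of $X$ is denoted by $Q$.

For $\mu\le\nu$, let $J_\mu$ and $G_\mu$ be the probability measures on $\mathcal E$ with characteristic functionals
$$\exp\int\big(e^{i\langle f,k_\theta\rangle}-1-i\langle f,k_\theta\rangle\big)\,d\mu\qquad\text{and}\qquad\exp\Big(-\frac12\int\langle f,k_\theta\rangle^2d\mu\Big).$$
Thus $Q=J_\nu$, and $G_\mu$ is the law of $\int k_\theta\,W(d\theta)$ for a Gaussian white noise $W$ with control measure $\mu$. Both families turn sums of measures into convolutions. Plancherel's formula gives, for $0<\rho\le\infty$,
$$\operatorname{Var}\langle X_{\le\rho},f\rangle=\frac{\lambda}{(2\pi)^d}\int|\hat f(\xi)|^2\int_0^\rho|\hat 1_C(r\xi)|^2r^{2s-1}dr\,d\xi.\tag{2.3}$$

### 2.3 Visible and hidden grains

A Borel set $U\subset\Theta$ is called *visible* if the restriction $\eta|_U$ is almost surely a measurable function of $X$. It is called *hidden* if, for every measurable $\Theta$-valued map $\hat\theta$, the probability that $\hat\theta(X)$ is a point of $\eta|_U$ is zero. By the Mecke equation [LP18, Theorem 4.1], $U$ is hidden if and only if
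$$\int_U\mathbb P\big(\hat\theta(X+k_\theta)=\theta\big)\,\nu(d\theta)=0\quad\text{for all }\hat\theta.\tag{2.4}$$
A countable union of hidden sets is hidden.

## 3 Gaussian components of Poisson shot noise

This section states the structure theorem and describes the admissible translations of the field.

### 3.1 Approximate factorisation

**Assumption A.** Either (a) $1_C\in H^s$, or (b) $C$ is the unit ball and $\beta=2d-1$.

No grain satisfies $1_C\in H^{1/2}$. Indeed, $z\mapsto|C\triangle(C+z)|$ is subadditive and equals $2|C|$ for $|z|>2$, so it is at least $|C||z|/2$ for $|z|\le1$. The claim then follows from the standard formula
$$|1_C|_\sigma^2=c_{d,\sigma}\int|C\triangle(C+z)|\,|z|^{-d-2\sigma}dz,\qquad0<\sigma<1.\tag{3.1}$$
Hence Assumption A implies $s\le1/2$. For the unit ball it is equivalent to $\beta\ge2d-1$.

**Theorem 3.1.** *There is an integer $L$, depending only on $d$, with the following property. Under Assumption A, for all $\delta\in(0,1)$ and $M>0$ there is a constant $K$ such that, whenever $\rho\in(0,1]$ and $D$ is a union of $n$ cubes of the grid $\rho\mathbb Z^d$,*
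$$\big\|J_{\nu|D^+\times(0,\rho]}-G_{(1-\delta)\nu|D\times(0,\rho]}*F\big\|\le Kn\rho^M$$
*for some probability measure $F$ on $\mathcal E$, where $D^+=D+[-L\rho,L\rho]^d$.*

*Proof.* Section 7.3. ∎

Convolving with the law of the remaining grains gives the same bound with $Q$ as the first measure. The factorisation is approximate and $F$ need not be infinitely divisible, so there is no conflict with the uniqueness of the Lévy–Khinchin representation.

### 3.2 Absolute continuity of translates

**Theorem 3.2.** *Let $h$ be a compactly supported distribution.*

1. *Under Assumption A, the laws of $X+h$ and $X$ are mutually absolutely continuous if $h\in H^s$, and mutually singular otherwise.*
2. *If $C$ is the unit ball and $\beta<2d-1$, these laws are mutually singular for every $h\ne0$.*

*Proof.* Section 7.5. ∎

## 4 Recovery of grains

Section 4.1 gives the full answer for balls, and Section 4.2 treats arbitrary shapes.

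### 4.1 Balls

Let $b$ be the indicator of the unit ball. For $d\ge2$ define
$$A=\int_0^\infty\hat b(\tau)^2d\tau=\pi\omega_{d-1}^2\int_{-1}^1(1-y^2)^{d-1}dy,\qquad\gamma(r)=\frac{d\,\omega_d\,r^{d-1}}{\pi\lambda A}.\tag{4.1}$$
The second expression for $A$ is Plancherel's formula for the function giving the volumes of parallel sections of the ball. Define the *critical radius* by
$$r_c=\begin{cases}0,&\beta<2d-1,\\[2pt]\Big(\dfrac{2\pi(d+1)A\lambda}{d\,\omega_d}\Big)^{1/(d-1)},&\beta=2d-1,\\[8pt]\infty,&\beta>2d-1.\end{cases}$$
The first two cases occur only for $d\ge2$. In the second case, $\gamma(r_c)=2(d+1)$.

**Theorem 4.1.** *If $C$ is the unit ball, then $\{r>r_c\}$ is visible and $\{r<r_c\}$ is hidden.*

*Proof.* Visibility is proved in Section 7.4, with an explicit decoder. The second claim is proved in Section 7.6 for $\beta=2d-1$, and follows from Theorem 4.2 for $\beta>2d-1$. ∎

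At $\beta=2d-1$, Theorem 3.2 shows that the addition of any *prescribed* ball can be detected without error, however small the ball is. Below the critical radius it is nevertheless impossible to find a ball.

### 4.2 General grains

**Theorem 4.2.** *If $1_C\in H^s$, then the laws of $X+k_\theta$ and $X$ are mutually absolutely continuous for every $\theta$, and all of $\Theta$ is hidden. If $1_C\notin H^s$, then these laws are mutually singular for every $\theta$.*

*Proof.* Let $1_C\in H^s$. The first claim is a case of Theorem 3.2. Consequently $\mathbb P(\hat\theta(X+k_\theta)=\theta)>0$ implies $\mathbb P(\hat\theta(X)=\theta)>0$. The latter holds for at most countably many $\theta$, which gives (2.4). If $1_C\notin H^s$, then $k_\theta\notin H^{\min(s,1/2)}$, and Lemma 7.5 below applies. ∎

## 5 Information divergences of shot noise fields

Let $\mathcal M$ be the set of measures $\mu=\phi\nu$ for which $\phi$ is bounded and $\int_{D\times(0,1]}(\phi-1)^2d\nu<\infty$ for all bounded $D$.

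Fix a bounded open set $O$, and restrict $\mu\in\mathcal M$ and $\nu$ to the pairs $(x,r)$ for which the ball $B(x,r)$ meets $O$. The restrictions have finite Hellinger distance. Hence any $P_\nu$-almost sure property of these grains also holds $P_\mu$-almost surely. In particular, the limit (2.1) exists $P_\mu$-almost surely. Denote its law by $Q_\mu$. The same function $X(\eta)$ is thus observed under every $\mu$, and $Q_\nu=Q$.

**Theorem 5.1.**

1. *If $C$ is the unit ball and $\beta<2d-1$, then $R_\alpha(Q_\mu\|Q_{\mu'})=T_\alpha(\mu\|\mu')$ for all $\mu,\mu'\in\mathcal M$ and $\alpha>0$.*
2. *Under Assumption A, for every $\varepsilon>0$ there is $\mu\in\mathcal M$ with $\frac12\nu\le\mu\le\frac32\nu$ such that $H(\mu,\nu)=\infty$, and hence $P_\mu\perp P_\nu$, but $\|Q_\mu-Q_\nu\|\le\varepsilon$.*

*Proof.* Section 7.7. ∎

## 6 Applications

### 6.1 Heavy-tailed traffic

For $d=1$ and $C=[0,1]$, the field is the derivative of the intermediate Telecom process [KT08]. Here $s<1/2$ for all $\beta\in(1,2)$, so no session can be identified from the workload. The admissible compactly supported drifts of the load are those in $H^{1-\beta/2}$, as for the fractional Gaussian noise with the same covariance.

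### 6.2 Discs and spheres

For discs in the plane the transition occurs at $\beta=3$, where $A=16\pi/3$ and $r_c=16\pi\lambda$. For balls in three dimensions it occurs at $\beta=5$, where $r_c^2=32\pi^3\lambda/15$.

### 6.3 Rough grains

Suppose that the boundary of $C$ has dimension $d'\in[d-1,d)$, in the sense that $|C\triangle(C+z)|$ is comparable to $|z|^{d-d'}$ for small $z$. By (3.1) and Theorem 4.2, all grains are hidden when $\beta>d+d'$. A prescribed grain can be detected without error when $\beta\le d+d'$.

## 7 Proofs

Sections 7.1 and 7.2 develop two tools, which the remaining sections apply.

### 7.1 Exchanging Poisson noise for Gaussian noise

The following lemma is an Edgeworth expansion in which the correction terms are absorbed into an auxiliary Gaussian measure $G_\mu$. It is useful because $G_\mu$ may be much weaker than the Gaussian measure $G$ that is produced.

**Lemma 7.1.** *Let $\mu\le\nu$, let $m$ be a finite measure, and let $\theta\mapsto u_\theta$ be a bounded measurable map into $L^2(\mu)$. Put $v_\theta=\int u_\theta(\zeta)k_\zeta\,\mu(d\zeta)$. Let $J$ be the law of the compensated Poisson integral of $v_\theta$ with intensity $m$, and let $G$ be the centred Gaussian law with the same covariance. For an integer $p\ge2$ put*
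$$\varepsilon^2=\iint B^3e^B\,dm\,dm,\qquad B(\theta,\theta')=p^2\,|\langle u_\theta,u_{\theta'}\rangle_{L^2(\mu)}|.$$
*Then $\|J*G_\mu-G*F\|\le K_p\,\varepsilon^{p/2}$ for some probability measure $F$, where $K_p$ depends only on $p$.*

*Proof.* We may assume that $\varepsilon\le1$. Let $W$ be a white noise with control measure $\mu/p$. Put $Y=\int k_\zeta\,W(d\zeta)$ and $\xi_\theta=W(pu_\theta)$. Then $Y$ has law $G_{\mu/p}$, and
$$\mathbb E\,\xi_\theta Y=v_\theta,\qquad\mathbb E\,\xi_\theta\xi_{\theta'}=p\langle u_\theta,u_{\theta'}\rangle.$$
Define
$$w=\int\Big(e^{\xi_\theta-\frac12\mathbb E\xi_\theta^2}-1-\xi_\theta-\tfrac12(\xi_\theta^2-\mathbb E\xi_\theta^2)\Big)m(d\theta).$$
The Wiener chaos components $w^{(j)}$ vanish for $j\le2$. For $j\ge3$,
$$\|w^{(j)}\|_2^2=\frac1{j!}\iint\big(p\langle u_\theta,u_{\theta'}\rangle\big)^jdm\,dm.$$
Nelson's hypercontractive inequality [Jan97, Chapter 5] gives $\|w\|_p^2\le\sum_j(p-1)^j\|w^{(j)}\|_2^2\le\varepsilon^2$.

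Let $\Lambda$ be the signed measure $\mathbb E[w;Y\in\cdot\,]$, so that $\|\Lambda\|\le\varepsilon$. By the Gaussian shift formula, its Fourier transform is $\Psi\hat G_{\mu/p}$, where
$$\Psi(f)=\int\Big(e^{i\langle f,v_\theta\rangle}-1-i\langle f,v_\theta\rangle+\tfrac12\langle f,v_\theta\rangle^2\Big)m(d\theta).$$
Since $\hat J=\hat Ge^\Psi$, Taylor's formula gives
$$\hat J\hat G_\mu=\hat G\,\hat G_\mu\sum_{j<p}\frac{\Psi^j}{j!}+\hat\Lambda^p\int_0^1\frac{(1-t)^{p-1}}{(p-1)!}\,\hat Ge^{t\Psi}dt.$$
Here $\hat Ge^{t\Psi}$ is the transform of a probability measure, namely the Poisson law with intensity $tm$ convolved with the Gaussian law with intensity $(1-t)m$. The last term therefore represents a signed measure of norm at most $\varepsilon^p$.

The first term is the transform of $G*F_0$, where
$$F_0=\mathbb E[Z;Y_1+\dots+Y_p\in\cdot\,],\qquad Z=\sum_{j<p}\frac{w_1\cdots w_j}{j!},$$
and the $(w_i,Y_i)$ are independent copies of $(w,Y)$. We have $\mathbb EZ=1$ and $\|Z\|_2\le e$. Moreover $Z\ge2-e^{1/2}>0$ if all $|w_i|\le1/2$. The Cauchy–Schwarz and Markov inequalities yield
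$$\mathbb EZ_-\le e\,\big(p(2\varepsilon)^p\big)^{1/2}.$$
Replacing $Z$ by $Z_+/\mathbb EZ_+$ turns $F_0$ into a probability measure $F$ with $\|F-F_0\|\le2\,\mathbb EZ_-$. ∎

### 7.2 Representing functions by small grains

For $u\in L^2(\nu)$ put $Iu=\int u(\theta)k_\theta\,\nu(d\theta)$. By (2.2), the operator $I$ is bounded from $L^2(\nu)$ into $\mathcal E$. The next two lemmas are versions of Calderón's reproducing formula [Cal64].

**Lemma 7.2.** *Let $s\le1/2$, let $\rho\in(0,1]$, and let $h\in H^s$ have compact support. Then $h=Iu$ for a function $u$ that depends linearly on $h$, is supported in $\{\operatorname{dist}(x,\operatorname{supp}h)\le\rho,\ r\le\rho\}$, and satisfies*
$$\int_{x\in D}u^2\,d\nu\le K|h|_s^2\quad\text{for every cube $D$ of side $\rho$}.$$
*If $h\in H^1$, then also $\int_{r\le t}u^2d\nu\le Kt^{2-2s}|h|_1^2$ for $t\le\rho/2$. The constants do not depend on $h$ or $\rho$.*

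*Proof.* Let $\psi=2|C|^{-1}\int_{1/2}^1r^{-d}1_{rC}\,dr$. This is a bounded probability density supported in the unit ball. For compactly supported $g\in L^2$ we have $\psi_t*g=Iu_{t,g}$, where
$$u_{t,g}(x,r)=\frac{2\,r^{\beta+1-d}}{\lambda|C|\,t}\,g(x)\,1(t/2<r\le t),\qquad\int_{x\in D}u_{t,g}^2\,d\nu\le Kt^{-2s}\int_Dg^2.$$
Put $t_j=2^{-j}\rho$ and $g_j=(\psi_{t_{j+1}}-\psi_{t_j})*h$ for $j\ge0$, and let $g_{-1}=\psi_\rho*h$. Telescoping $\psi_{t_j}*\psi_{t_j}*h$ gives
$$h=\psi_\rho*g_{-1}+\sum_{j\ge0}(\psi_{t_j}+\psi_{t_{j+1}})*g_j\quad\text{in }L^2.$$
We therefore take $u=\sum_{j\ge0}u_{t_j,\,g_{j-1}+g_j}$. The summands have disjoint supports.

The bound $|\hat\psi(t\xi/2)-\hat\psi(t\xi)|\le K\min(1,t|\xi|)$ implies
$$\sum_{j\ge0}t_j^{-2s}\|g_j\|_2^2\le K|h|_s^2,\qquad\|g_j\|_2\le Kt_j|h|_1\quad(j\ge0).$$
Finally, since $2s<d$,
$$\|g_{-1}\|_\infty^2\le K|h|_s^2\int|\hat\psi(\rho\xi)|^2|\xi|^{-2s}d\xi\le K\rho^{2s-d}|h|_s^2,$$
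so $\rho^{-2s}\int_Dg_{-1}^2\le K|h|_s^2$. These estimates give both claims. ∎

For balls we need a representation with an almost optimal constant. A *filter* is a real radial function $\kappa\in C_c^\infty$ such that $\int\kappa=0$ and $\int_0^\infty\hat b(\tau)\hat\kappa(\tau)\,d\tau/\tau=1$. We write
$$c_\kappa=\int_0^\infty\hat\kappa(\tau)^2\tau^{-2}d\tau,\qquad g_{t,\theta}=\kappa_t*k_\theta.$$
Lemma B.1 collects the required estimates for $g_{t,\theta}$ and shows that $\inf_\kappa c_\kappa=1/A$.

**Lemma 7.3.** *Let $C$ be the unit ball and $\beta=2d-1$. Fix a compact set $U\subset\Theta$, a number $\rho\in(0,1]$, and a filter $\kappa$ supported in $B(0,a)$. There are jointly measurable functions $u_\theta(y,t)$, $\theta=(x,r)\in U$, supported in $\{|y-x|\le r+(a+2)\rho,\ t\le\rho\}$, such that, with $u^n_\theta=u_\theta1(t>e^{-n})$:*

1. *$Iu^n_\theta\to k_\theta$ in $\mathcal E$, and $\sup_{n,\theta}\|Iu_\theta^n\|_{\mathcal E}<\infty$.*
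2. *$\|u_\theta^n\|^2_{L^2(\nu)}=(Ac_\kappa\gamma(r)+o(1))\,n$, uniformly on $U$.*
3. *$\int_{t\le\tau}|u_\theta u_{\theta'}|\,d\nu\le K\big(1+\log_+\frac{\tau}{|\theta-\theta'|}\big)$ for $\tau\le1$, where $K$ may depend on $U,\rho,\kappa$.*

*Proof.* Put $\tilde u_\theta(y,t)=\lambda^{-1}t^{d-1}g_{t,\theta}(y)1(t\le\rho)$. Since $\nu=\lambda t^{-2d}dy\,dt$,
$$I\big(\tilde u_\theta1(t>\varepsilon)\big)=\int_\varepsilon^\rho b_t*\kappa_t*k_\theta\,\frac{dt}t.$$
The Fourier transform of this function is $\hat k_\theta(\xi)\int_{\varepsilon|\xi|}^{\rho|\xi|}\hat b\hat\kappa\,d\tau/\tau$. As $\varepsilon\to0$, the function therefore converges boundedly in $L^2$ to $k_\theta-h_\theta$, where
$$\hat h_\theta(\xi)=\hat k_\theta(\xi)\int_{\rho|\xi|}^\infty\hat b(\tau)\hat\kappa(\tau)\,\frac{d\tau}\tau.$$
The function $h_\theta$ is supported in $B(x,r+(a+1)\rho)$. The multiplier decays rapidly, so $\theta\mapsto h_\theta$ is continuous into $H^1$. Let $w_\theta$ be its representation from Lemma 7.2, and put $u_\theta=\tilde u_\theta+w_\theta$. This gives claim 1.

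Claims 2 and 3 hold for $\tilde u$ by Lemma B.1(2)–(3), because
$$\tilde u_\theta\tilde u_{\theta'}\,d\nu=\lambda^{-1}g_{t,\theta}\,g_{t,\theta'}\,dy\,\frac{dt}{t^2}\qquad(t\le\rho).$$
On dyadic ranges of $t$, the $L^2(\nu)$ norms of $\tilde u_\theta$ are bounded and those of $w_\theta$ decay geometrically, uniformly on $U$. All terms involving $w$ therefore contribute $O(1)$. ∎

### 7.3 Proof of Theorem 3.1

(i) *One cell.* A *cell of size $t$* is a set $c=S\times(t/2,t]$, where $S$ is a cube of side $t$. Let
$$c^*=\big(S+[-L_0t,L_0t]^d\big)\times(0,t/2],\qquad N=t^{d-\beta},\qquad\mu_c=N^{-1/6}\,\nu|_{c^*},$$
where $L_0$ is a sufficiently large integer depending only on $d$. We claim that, for each integer $p\ge2$ and all sufficiently small $t$, there is a probability measure $F_c$ with
$$\|J_{\nu|c}*G_{\mu_c}-G_{\nu|c}*F_c\|\le KN^{-p/8}.\tag{7.1}$$

Consider first a cell of size 1. In case (a) of Assumption A, apply Lemma 7.2 to $h=k_\theta$ with $\rho=1/2$. In case (b), apply Lemma 7.3 with $\rho=1/2$ and one fixed filter. In both cases we obtain functions $u^n_\theta$, $\theta\in c$, supported in $c^*$, for which $Iu_\theta^n\to k_\theta$ boundedly in $\mathcal E$. In case (a) they do not depend on $n$.

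Dilation by $t$ multiplies $\nu$ by $N$. Hence dilating and translating these functions, and dividing them by $N$, gives functions with the same properties for any cell of size $t$. They satisfy
$$|\langle u^n_\theta,u^n_{\theta'}\rangle_{L^2(\nu)}|\le\frac KN\Big(1+\log_+\frac t{|\theta-\theta'|}\Big).$$

Apply Lemma 7.1 with $m=\nu|_c$, $\mu=\mu_c$, and the functions $N^{1/6}u_\theta^n$. Then $v_\theta=Iu^n_\theta$ and $B\le KN^{-5/6}(1+\log_+(t/|\theta-\theta'|))$. When $N$ is large, the singularity of $B^3e^B$ on the diagonal is integrable. Rescaling to a cell of size 1 gives, uniformly in $n$,
$$\varepsilon^2\le KN^2N^{-5/2}=KN^{-1/2}.$$
Since $\int_c\|Iu_\theta^n-k_\theta\|^2_{\mathcal E}\,d\nu\to0$, the laws $J$ and $G$ in Lemma 7.1 converge weakly to $J_{\nu|c}$ and $G_{\nu|c}$. Lemma A.1 now gives (7.1).

(ii) *All cells.* It suffices to treat small $\rho$, since otherwise we can increase $K$. Put
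$$t_j=2^{-j}\rho,\qquad D_0=D,\qquad D_{j+1}=D_j+[-L_0t_j,L_0t_j]^d.$$
With $L=2L_0$, all $D_j$ lie in $D^+$. Up to null sets, $D_j\times(t_{j+1},t_j]$ is a disjoint union of at most $Kn2^{jd}$ cells of size $t_j$. We call these the cells of level $j$. Let $\Delta$ be the union of all cells, and let $\Delta_j$ be the union of the cells of level greater than $j$.

A cell $c$ of level $j$ satisfies $c^*\subset\Delta_j$. The sets $c^*$ of one level have overlap at most $(2L_0+1)^d$. Hence, for small $\rho$,
$$\sum_c\mu_c\le(2L_0+1)^d\sum_{j\ge0}t_j^{(\beta-d)/6}\;\nu|_\Delta\le\delta\,\nu|_\Delta.\tag{7.2}$$
If $p$ is large enough, the sum of the errors (7.1) over all cells is at most
$$Kn\sum_{j\ge0}2^{jd}\,t_j^{(\beta-d)p/8}\le Kn\rho^M.\tag{7.3}$$

(iii) *Propagation from fine to coarse scales.* Fix $\ell$ and start from the measure $J_{\nu|\Delta}*G_{\nu|\Delta_\ell}$. Process the cells of levels $\ell,\ell-1,\dots,0$ one at a time, in this order. If $\Delta'$ is the union of the cells already processed, the current measure has the form
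$$J_{\nu|\Delta\setminus\Delta'}*G_{\mu'}*F',\qquad\mu'=\nu|_{\Delta_\ell\cup\Delta'}-\sum_{c\subset\Delta'}\mu_c.$$
The next cell $c$ satisfies $c^*\subset\Delta_\ell\cup\Delta'$, so (7.2) gives $\mu'\ge\mu_c$. Thus $J_{\nu|c}*G_{\mu_c}$ is a convolution factor of the current measure. We replace it by $G_{\nu|c}*F_c$. This preserves the displayed form and changes the measure by at most the error (7.1).

At the end, $\mu'\ge(1-\delta)\nu|_\Delta$ by (7.2), and $\Delta\supset D\times(0,\rho]$. By (7.3), there is a probability measure $F_\ell$ with
$$\big\|J_{\nu|\Delta}*G_{\nu|\Delta_\ell}-G_{(1-\delta)\nu|D\times(0,\rho]}*F_\ell\big\|\le Kn\rho^M,$$
where $K$ does not depend on $\ell$.

(iv) *Removing the initial noise.* By (2.2), $G_{\nu|\Delta_\ell}\to\delta_0$ weakly as $\ell\to\infty$. Lemma A.1 gives the required bound for $J_{\nu|\Delta}$. Convolving with the law of the remaining grains in $D^+\times(0,\rho]$ completes the proof. ∎

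### 7.4 Proof of Theorem 4.1: visible balls

The decoder scans a matched filter over all balls, as in geometric detection in Gaussian noise [ADH05]. Fix a filter $\kappa$ and define, for a distribution $g$,
$$f_{n,\theta}=\int_{e^{-n}}^1\kappa_t*\kappa_t*k_\theta\,\frac{dt}{t^2},\qquad S_n(g,\theta)=\frac{\langle g,f_{n,\theta}\rangle}{\langle k_\theta,f_{n,\theta}\rangle}.$$
The functions $f_{n,\theta}$ are smooth, have integral zero, and depend smoothly on $\theta$. For $\theta$ in a compact set they have a common compact support.

**Proposition 7.4.** *Let $C$ be the unit ball and $\beta\le2d-1$.*

1. *For each fixed $\theta\in\Theta$, $S_n(X,\theta)\to0$ almost surely.*
2. *Almost surely, the points of $\eta$ in $\{r>r_c\}$ are exactly the $\theta$ in this set for which $S_n(X,\theta)\to1$.*

*Proof.* Fix $\theta_0=(x_0,r_0)$ and a closed box $U\subset\Theta$ centred at $\theta_0$. Choose $\lambda'$ so that $\nu\le\lambda'r^{-2d}dx\,dr$ on $\{r\le\rho\}$ for all small $\rho$. If $\beta=2d-1$ we take $\lambda'=\lambda$. Otherwise $\lambda'$ can be arbitrarily small. Put $\gamma_0=d\omega_dr_0^{d-1}/(\pi\lambda'A)$. If $r_0>r_c$, we may thus assume that $\gamma_0>2(d+1)$.

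Divide $f_{n,\theta}$ by $\lambda'Ac_\kappa$, which does not change $S_n$. By Lemma B.1(2), uniformly on $U$,
$$V_n(\theta):=\langle k_\theta,f_{n,\theta}\rangle=\big(\gamma_0(r/r_0)^{d-1}+o(1)\big)n.$$

(i) *Large balls.* Only finitely many balls of radius greater than $\rho$ meet the common support. By Lemma B.1(3), $\langle k_{\theta'},f_{n,\theta}\rangle$ stays bounded in $n$ whenever $\theta'\ne\theta$. The compensator of the large balls is constant and does not contribute. Put $Z_n(\theta)=\langle X_{\le\rho},f_{n,\theta}\rangle$. Then, almost surely,
$$S_n(X,\theta)=Z_n(\theta)/V_n(\theta)+o(1)\quad\text{for every $\theta\in U$ that is not a point of $\eta$}.\tag{7.4}$$

(ii) *Small balls.* We have $\hat f_{n,\theta}=m_n\hat k_\theta$ with $0\le m_n(\xi)\le|\xi|/(\lambda'A)$. By (2.3), for every test function $f$,
$$\operatorname{Var}\langle X_{\le\rho},f\rangle\le\frac{\lambda'A}{(2\pi)^d}\int\frac{|\hat f(\xi)|^2}{|\xi|}\,d\xi.\tag{7.5}$$
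Hence $\operatorname{Var}Z_n(\theta)\le V_n(\theta)$. By Lemma B.1(4), a single ball contributes at most $\varepsilon=K\rho^{d-1}$ in absolute value to $Z_n(\theta)$. The Poisson exponential formula and the inequality $e^y-1-y\le\frac12y^2e^{|y|}$ give
$$\mathbb Ee^{qZ_n(\theta)}\le\exp\big(\tfrac12q^2e^{|q|\varepsilon}V_n(\theta)\big),\qquad q\in\mathbb R.\tag{7.6}$$
Taking $|q|$ small and using the Borel–Cantelli lemma shows that $Z_n(\theta_0)/n\to0$ almost surely. Together with (7.4), this proves claim 1. Since $S_n(X+k_\theta,\theta)=1+S_n(X,\theta)$, the Mecke equation then shows that almost surely $S_n(X,\theta)\to1$ for all points $\theta$ of $\eta$.

(iii) *Gradients.* Formula (7.5) gives $\operatorname{Var}\langle X_{\le\rho},\kappa_t*g\rangle\le Kt\|g\|_2^2$. By Lemma B.1(5), each component of $\nabla Z_n(\theta)$ therefore has standard deviation at most $K\int_{e^{-n}}^1t^{-2}dt\le Ke^n$. By Lemma B.1(4), a single ball contributes at most $Ke^n$ to it. The exponential formula now shows that every moment of $e^{-n}|\nabla Z_n(\theta)|$ is bounded, uniformly in $n$ and $\theta\in U$.

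(iv) *No false detections.* Let $r_0>r_c$. Since $d+1+\gamma_0/2<\gamma_0$, there are $p>d+1$, $q>1$ and $\delta,\varepsilon_0>0$ with
$$p+\tfrac12qe^{q\varepsilon_0}(1+\delta)\gamma_0<(1-2\delta)\gamma_0.$$
Shrink $U$ so that $|V_n(\theta)-\gamma_0n|\le\delta\gamma_0n$ on $U$ for large $n$. Then choose $\rho$ so small that $\varepsilon\le\varepsilon_0$. The Sobolev embedding $W^{1,p}(U)\subset L^\infty(U)$, applied to $e^{Z_n/p}$, gives
$$\sup_Ue^{Z_n}\le K\int_Ue^{Z_n}\big(1+|\nabla Z_n|^p\big)d\theta.$$
By Hölder's inequality, (7.6) and step (iii),
$$\mathbb E\sup_Ue^{Z_n}\le K\exp\Big(n\big(p+\tfrac12qe^{q\varepsilon_0}(1+\delta)\gamma_0\big)\Big).$$
Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\sup_UZ_n\le(1-2\delta)\gamma_0n$ for all large $n$. By (7.4),
$$\limsup_nS_n(X,\theta)\le\frac{1-2\delta}{1-\delta}<1$$
for every $\theta\in U$ that is not a point of $\eta$. Countably many such boxes cover $\{r>r_c\}$. ∎

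Proposition 7.4 provides a Borel set $\Omega_0$ of patterns, of probability one, on which $X(\eta)$ determines $\eta|_{r>r_c}$. Split $\Omega_0$ into two parts according to any Borel property of this restriction. The images of the two parts under $X$ are disjoint analytic sets. By Lusin's separation theorem [Kec95, Theorem 14.7], they are separated by a Borel set. Hence $\eta|_{r>r_c}$ is a measurable function of $X$ on $\Omega_0$, and $\{r>r_c\}$ is visible. ∎

### 7.5 Proof of Theorem 3.2

**Lemma 7.5.** *Let $\sigma=\min(s,1/2)$. For every grain $C$ and every compactly supported distribution $h\notin H^\sigma$, the laws of $X+h$ and $X$ are mutually singular.*

*Proof.* The restriction of $\hat1_C$ to a line through the origin is the Fourier transform of the function giving the volumes of the perpendicular sections of $C$. Its $L^2$ and $L^\infty$ norms are therefore bounded uniformly in the direction. Since $0<2\sigma\le1$, it follows that
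$$\int_0^\infty|\hat1_C(r\xi)|^2r^{2\sigma-1}dr\le K|\xi|^{-2\sigma}.$$
Let $O$ be an open ball containing the support of $h$. For $f\in C_c^\infty(O)$ we have $\sup_{|\xi|\le1}|\hat f(\xi)|\le K\|f\|_{H^{-\sigma}}$. As $2\sigma<d$, formula (2.3) gives
$$\operatorname{Var}\langle X_{\le\ell},f\rangle\le K_\ell\|f\|^2_{H^{-\sigma}}\qquad\text{for every finite }\ell.$$

By duality and multiplication with a cutoff function, there are $f_n\in C_c^\infty(O)$ with $\langle h,f_n\rangle=1$ and $\|f_n\|_{H^{-\sigma}}\le2^{-n}$. Then $\int f_n\to0$, and $\langle X_{\le\ell},f_n\rangle\to0$ almost surely for every integer $\ell$. Almost surely, $X-X_{\le\ell}$ is constant on $O$ for some $\ell$. Hence $\langle X,f_n\rangle\to0$, whereas $\langle X+h,f_n\rangle\to1$. ∎

*Proof of Theorem 3.2.* (1) Singularity follows from Lemma 7.5. Let $h\in H^s$ and $\rho\in(0,1]$, and write $h=Iu$ as in Lemma 7.2. The spatial support of $u$ is covered by $O(\rho^{-d})$ grid cubes $D_i$ of side $\rho$. Put $u_i=u1(x\in D_i)$ and $h_i=Iu_i$. Then $h=\sum_ih_i$, and $\|u_i\|_{L^2(\nu)}\le K$ uniformly in $i$ and $\rho$.

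Let $\nu'=(2L+1)^{-d}\nu$, and put
$$J_i=J_{\nu'|D_i^+\times(0,\rho]},\qquad G_i=G_{\frac12\nu'|D_i\times(0,\rho]}.$$
The cubes $D_i^+$ have overlap at most $(2L+1)^d$. Hence $Q$ is the convolution of all the $J_i$ and one further probability measure. Theorem 3.1, applied to $\nu'$, gives $\|J_i-G_i*F_i\|\le\varepsilon:=K\rho^M$.

By the Gaussian Cameron–Martin formula, $G_i*\delta_{h_i}$ has a density with respect to $G_i$ whose $L^2$ norm is at most a constant $K'$, independent of $i$ and $\rho$. Suppose that $J_i(B)=0$. Then $(G_i*F_i)(B)\le\varepsilon$, and the Cauchy–Schwarz inequality gives
$$(J_i*\delta_{h_i})(B)\le\varepsilon+(G_i*\delta_{h_i}*F_i)(B)\le\varepsilon+K'\sqrt\varepsilon.$$
Thus the singular part of $J_i*\delta_{h_i}$ with respect to $J_i$ has mass $O(\rho^{M/2})$.

Absolute continuity is preserved under convolution. The singular part of $Q*\delta_h$ with respect to $Q$ therefore has mass $O(\rho^{M/2-d})$. Choosing $M>2d$ and letting $\rho\to0$ gives $Q*\delta_h\ll Q$. Applying this to $-h$ and translating by $h$ gives the converse.

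(2) Suppose that the laws are not singular. Then there is a coupling of two patterns $\eta,\eta'$, each with law $P_\nu$, such that $X(\eta)+h=X(\eta')$ with positive probability. Proposition 7.4(1) forces $S_n(h,\theta)\to0$ for every $\theta$. By Proposition 7.4(2), $\eta=\eta'$ almost surely on this event. Hence $h=0$. ∎

### 7.6 Proof of Theorem 4.1: hidden balls at the critical exponent

Theorem 3.1 reduces the claim to the location of a signal in Gaussian noise. The posterior distribution in that problem is a Gaussian multiplicative chaos on a $(d+1)$-dimensional parameter set. The condition $\gamma<2(d+1)$ is Kahane's subcriticality condition [Kah85], and the description of such a chaos by a random shift appears in [Sha16]. Step (iii) below adapts the truncated second moment method of [Ber17].

(i) *Reduction.* Let $\beta=2d-1$. It suffices to show that every closed box $U\subset\{r<r_c\}$ is hidden. Let $m$ be $\nu|_U$ normalised to a probability measure. By Lemma B.1(1), we can choose a filter $\kappa$ and numbers $\delta\in(0,1)$ and $p',p$ with
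$$\frac{Ac_\kappa\max_U\gamma(r)}{2(1-\delta)}<p'<p<d+1.$$
Fix $\rho\in(0,1]$, and take $u_\theta$ from Lemma 7.3. Let $D$ be a union of $O(\rho^{-d})$ grid cubes covering their spatial supports, and put $\mu=(1-\delta)\nu|_{D\times(0,\rho]}$. Theorem 3.1 with $M=d+1$ gives $\|Q-G_\mu*F\|\le K\rho$, with $K$ independent of $\rho$.

We will show that, if $Y$ has law $G_\mu$, then
$$\int\mathbb P\big(\hat\theta(Y+k_\theta)=\theta\big)\,m(d\theta)=0\quad\text{for every measurable }\hat\theta.\tag{7.7}$$
Conditioning on the summand with law $F$ then bounds the integral in (2.4) by $K\rho\,\nu(U)$. Letting $\rho\to0$ finishes the proof.

(ii) *The Gaussian experiment.* From now on $\rho$ is fixed. Let $W$ be a white noise with control measure $\mu$ under $\mathbb P_0$, and let $\mathcal F_n$ be generated by its restriction to $\{t>e^{-n}\}$. Put $v_\theta=u_\theta/(1-\delta)$ and $v^n_\theta=u^n_\theta/(1-\delta)$. Let $\mathbb P_\theta$ be the law of the noise with the drift $v_\theta\,d\mu$ added. Its density on $\mathcal F_n$ is
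$$\mathcal L_n(\theta)=\exp\big(W(v^n_\theta)-\tfrac12\|v_\theta^n\|_{L^2(\mu)}^2\big).$$
By Lemma 7.3(1), under $\mathbb P_\theta$ the limit of $\int_{t>e^{-n}}k_\zeta\,W(d\zeta)$ is distributed as $Y+k_\theta$. It is thus enough to show that no function $\hat\theta$ of $W$ equals $\theta$ with positive probability under the joint law $\mathbb P^*=m(d\theta)\,\mathbb P_\theta(dW)$.

Let $\pi_n$ and $\pi$ be the conditional laws of $\theta$ given $\mathcal F_n$ and given $W$. Then
$$\pi_n(d\theta)=\mathcal L_n(\theta)\,m(d\theta)/\mathcal Z_n,\qquad\mathcal Z_n=\int\mathcal L_n\,dm.$$
Partition $U$ into finitely many Borel sets $B$ of diameter at most $e^{-j}$. By the Cauchy–Schwarz inequality and martingale convergence,
$$\mathbb P^*(\hat\theta=\theta)^2\le\mathbb E^*\sum_B\pi(B)^2=\lim_n\mathbb E^*\sum_B\pi_n(B)^2\le\limsup_nq_{n,j}.\tag{7.8}$$
Here $q_{n,j}$ is the probability that $|\theta-\theta'|\le e^{-j}$ under the probability measure
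$$\mathcal Z_n^{-1}\mathcal L_n(\theta)\mathcal L_n(\theta')\,m(d\theta)\,m(d\theta')\,\mathbb P_0(dW).$$
Under this measure, $\theta'$ and the noise on $\{t>e^{-n}\}$ have the same joint law as $\theta$ and that noise have under $\mathbb P^*$.

(iii) *Truncation.* Let $n\ge j$ and $\varepsilon>0$. The event $\{\mathcal Z_n<\varepsilon\}$ has probability $\mathbb E_0[\mathcal Z_n;\mathcal Z_n<\varepsilon]\le\varepsilon$.

Under $\mathbb P_{\theta'}$, the variable $\log\mathcal L_i(\theta')$ is Gaussian with mean equal to half its variance. By Lemma 7.3(2), its variance is at most $2p'i$ for large $i$. Hence, for large $j$, the event that $\mathcal L_i(\theta')>e^{pi}$ for some $i\in[j,n]$ has probability at most
$$\varepsilon_j=\sum_{i\ge j}\exp\Big(-\frac{(p-p')^2}{4p'}\,i\Big).$$

For $0<|\theta-\theta'|\le e^{-j}$, put $i=\min\{n,\lfloor\log(1/|\theta-\theta'|)\rfloor\}$, so that $i\in[j,n]$. Independence of the scales and Lemma 7.3(3) give
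$$\mathbb E_0\big[\mathcal L_n(\theta)\mathcal L_n(\theta');\ \mathcal L_i(\theta')\le e^{pi}\big]\le e^{pi}\exp\int_{e^{-n}<t\le e^{-i}}v_\theta v_{\theta'}\,d\mu\le K|\theta-\theta'|^{-p}.$$
Consequently
$$q_{n,j}\le\varepsilon+\varepsilon_j+\frac K\varepsilon\iint_{|\theta-\theta'|\le e^{-j}}|\theta-\theta'|^{-p}\,m(d\theta)\,m(d\theta').$$
The measure $m$ has a bounded density on $\mathbb R^{d+1}$, and $p<d+1$. The last two terms therefore vanish as $j\to\infty$. Since $\varepsilon$ is arbitrary, (7.8) proves (7.7). ∎

### 7.7 Proof of Theorem 5.1

(1) On a compact box of parameters, the conclusion of Proposition 7.4(2) involves only the balls meeting a bounded set. By the observation at the start of Section 5, the set $\Omega_0$ in Section 7.4 can therefore be chosen with $P_\mu(\Omega_0)=1$ for all $\mu\in\mathcal M$. On this set $\eta$ and $X$ are measurable functions of each other. The data processing inequality, applied in both directions, gives $R_\alpha(Q_\mu\|Q_{\mu'})=R_\alpha(P_\mu\|P_{\mu'})$. The claim follows from (1.1).

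(2) By Theorems 4.1 and 4.2, there is a closed box $U\subset\Theta$ whose spatial translates are all hidden. Choose disjoint translates $U_1,U_2,\dots$ tending to infinity.

Fix $j$ and disintegrate
$$\nu|_{U_j}(d\theta)\,(Q*\delta_{k_\theta})(dg)=\bar Q(dg)\,\pi_g(d\theta),$$
where $\pi$ is a probability kernel. The measure $\pi_g$ has no atoms for $\bar Q$-almost every $g$. Otherwise its heaviest atom, with ties broken lexicographically, would define an estimator violating (2.4).

Partition $U_j$ into finitely many small boxes $B$. Give them independent uniform signs, and let $\sigma_j:U_j\to\{-1,1\}$ be the resulting function. Then
$$\mathbb E\Big\|\int_{U_j}\sigma_j(\theta)\,Q*\delta_{k_\theta}\,\nu(d\theta)\Big\|\le\int\Big(\sum_B\pi_g(B)^2\Big)^{1/2}\bar Q(dg).$$
The right side tends to zero with the mesh. The norm on the left also bounds $|\int_{U_j}\sigma_j\,d\nu|$. We can therefore fix $\sigma_j$ so that the signed measure
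$$\Lambda_j=\tfrac12\int_{U_j}\sigma_j(\theta)\,(\delta_{k_\theta}-\delta_0)\,\nu(d\theta)$$
satisfies $\|Q*\Lambda_j\|\le\varepsilon\,2^{-j}e^{-j\nu(U)}$. Note also that $\|\Lambda_j\|\le\nu(U)$.

Let $\mu_n=(1+\frac12\sum_{j\le n}\sigma_j1_{U_j})\nu$ for $0\le n\le\infty$, and put $\mu=\mu_\infty$. For finite $n$, comparing characteristic functionals gives $Q_{\mu_n}=Q*\exp(\Lambda_1+\dots+\Lambda_n)$, where the exponential is taken in the convolution sense. Hence
$$\|Q_{\mu_n}-Q_{\mu_{n-1}}\|\le e^{n\nu(U)}\|Q*\Lambda_n\|\le\varepsilon2^{-n}.$$
On every bounded window, $Q_\mu$ agrees with $Q_{\mu_n}$ for large $n$. Events depending on bounded windows form a generating algebra, so $\|Q_\mu-Q\|\le\varepsilon$.

Finally, $\mu\in\mathcal M$, and each $U_j$ contributes at least a fixed positive amount to $H^2(\mu,\nu)$. Thus $H(\mu,\nu)=\infty$. ∎

## 8 Conclusions

For the random balls field with $d<\beta<2d$, aggregation is lossless exactly when $\beta<2d-1$. In that range the divergence formulas for Poisson patterns apply to the field, for the intensities considered in Section 5. From the threshold onwards, the small grains contain a Gaussian component up to an arbitrarily small total variation error. This component hides all balls above the threshold, and exactly the balls below the critical radius at the threshold.

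Two questions are left open. For a nonspherical grain with $1_C\notin H^s$, Theorem 4.2 gives detection of a prescribed grain, but recovery of the whole pattern is not proved here. In the lossy range, Theorem 5.1 shows that the Tsallis formula fails, but it does not provide a replacement.

## Appendix A: Weak limits of approximate factorisations

**Lemma A.1.** *Let $P_n\to P$ and $\Gamma_n\to\Gamma$ weakly as probability measures on $\mathcal E$. If $\|P_n-\Gamma_n*F_n\|\le\varepsilon$ for probability measures $F_n$, then $\|P-\Gamma*F\|\le2\varepsilon$ for some probability measure $F$.*

*Proof.* Take independent random elements $Y_n,Y_n'$ with laws $\Gamma_n,F_n$. By maximal coupling, there is $X_n$ with law $P_n$ such that $\mathbb P(X_n\ne Y_n+Y_n')\le\varepsilon/2$. Put $Z_n=X_n-Y_n$. The law of $(Y_n,Z_n)$ is within $\varepsilon$ of $\Gamma_n\otimes F_n$. It is therefore within $2\varepsilon$ of the product of its own marginals.

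The pairs $(Y_n,Z_n)$ are tight, because $X_n$ and $Y_n$ are. Let $(Y,Z)$ be a subsequential limit in law, and let $F$ be the law of $Z$. The total variation norm is weakly lower semicontinuous, so the law of $(Y,Z)$ is within $2\varepsilon$ of $\Gamma\otimes F$. Since $Y+Z$ has law $P$, the claim follows. ∎

## Appendix B: Filtered balls

**Lemma B.1.** *Let $d\ge2$ and let $C$ be the unit ball.*

1. *Filters exist, and $\inf_\kappa c_\kappa=1/A$.*

*Fix a filter $\kappa$ and a compact set $U\subset\Theta$. The following hold uniformly for $\theta=(x,r)\in U$ and $t\in(0,1]$, with constants depending on $\kappa$ and $U$.*

2. *$\|g_{t,\theta}\|_2^2=\big(\pi^{-1}c_\kappa\,d\,\omega_d\,r^{d-1}+o(1)\big)t$ as $t\to0$.*
3. *$\int|g_{t,\theta}\,g_{t,\theta'}|\le Kt\min\{1,(t/|\theta-\theta'|)^{1/2}\}$ for $\theta'\in U$.*
4. *For all $\theta'=(x',r')\in\Theta$ with $r'$ sufficiently small,*
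$$\int_0^1\!\!\int\big(|g_{t,\theta}|+t|\nabla_\theta g_{t,\theta}|\big)\,|g_{t,\theta'}|\,dy\,\frac{dt}{t^2}\le K(r')^{d-1}.$$
5. *$\|\nabla_\theta g_{t,\theta}\|_2^2\le K/t$.*

*Proof.* (1) The Cauchy–Schwarz inequality gives $1\le Ac_\kappa$ for every filter. Conversely, let $\kappa$ be minus the Laplacian of a real radial function $f\in C_c^\infty$. Then $\hat\kappa(\tau)/\tau=\tau\hat f(\tau)$. These functions are dense in $L^2(0,\infty)$. Indeed, radial Schwartz functions $f$ yield every element of $C_c^\infty(0,\infty)$, and they are Schwartz limits of compactly supported radial functions. Choosing $\hat\kappa/\tau$ close to $\hat b/A$ and normalising gives a filter with $c_\kappa$ close to $1/A$.

(2) We have $|\hat k_\theta(\xi)|^2=(2\pi r/|\xi|)^d\,\mathcal J_{d/2}(r|\xi|)^2$, where $\mathcal J_{d/2}$ is the Bessel function. With $\Phi(z)=z\mathcal J_{d/2}(z)^2$, Plancherel's formula gives
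$$\|g_{t,\theta}\|_2^2=d\,\omega_d\,r^{d-1}\,t\int_0^\infty\frac{\hat\kappa(\tau)^2}{\tau^2}\,\Phi(r\tau/t)\,d\tau.$$
The function $\Phi$ is bounded, and $\pi\Phi(z)=1+\cos(2z-(d+1)\pi/2)+o(1)$ as $z\to\infty$. The claim follows by dominated convergence and the Riemann–Lebesgue lemma.

(3)–(5) Let $\kappa$ be supported in $B(0,a)$. Since $\int\kappa=0$, the functions $g_{t,\theta}$ and $t\nabla_\theta g_{t,\theta}$ vanish outside the shell $\{y:||y-x|-r|\le at\}$. They are also uniformly bounded. For the derivative in $r$, this holds because it is the convolution of $\kappa_t$ with the surface measure of the sphere. The shell has volume at most $Kt$, which gives (5).

Suppose that $y=x'+\varrho\mathbf n$, with $|\mathbf n|=1$, lies in the shells of both $\theta$ and $\theta'$. Put $z=x'-x$. Then $|\varrho-r'|\le at$, and expanding $|y-x|^2$ gives
$$\big|(r')^2-r^2+|z|^2+2r'\,\mathbf n\cdot z\big|\le Kt.\tag{B.1}$$
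A slab of width $w$ meets the unit sphere in a set of measure at most $K\sqrt w$. The directions $\mathbf n$ satisfying (B.1) therefore have measure at most $K\min\{1,(t/(r'|z|))^{1/2}\}$.

If $\theta'\in U$, then (B.1) also forces $|\theta-\theta'|\le K\max(|z|,t)$. Integrating over $\varrho$ gives (3).

If $r'$ is small and $t\le r'$, the shells can meet only when $|z|\ge r/2$. Their intersection then has volume at most $Kt(r')^{d-1}(t/r')^{1/2}$. For $t>r'$ we use instead $\|g_{t,\theta'}\|_1\le K(r')^d$. Integrating these two bounds against $dt/t^2$ gives (4). ∎

## References

[ADH05] E. Arias-Castro, D. L. Donoho, and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inf. Theory* 51, 2005.

[AR01] S. Asmussen and J. Rosiński. Approximations of small jumps of Lévy processes with a view towards simulation. *J. Appl. Probab.* 38, 2001.

[BEK10] H. Biermé, A. Estrade, and I. Kaj. Self-similar random fields and rescaled random balls models. *J. Theoret. Probab.* 23, 2010.

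[Ber17] N. Berestycki. An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* 22, 2017.

[Cal64] A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Math.* 24, 1964.

[CDM21] A. Carpentier, C. Duval, and E. Mariucci. Total variation distance for discretely observed Lévy processes: a Gaussian approximation of the small jumps. *Ann. Inst. H. Poincaré Probab. Statist.* 57, 2021.

[DS03] L. Decreusefond and N. Savy. Girsanov theorem for filtered Poisson processes. arXiv:math/0302046, 2003.

[DS15] C.-S. Deng and R. L. Schilling. On a Cameron–Martin type quasi-invariance theorem and applications to subordinate Brownian motion. arXiv:1502.06107, 2015.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[Kah85] J.-P. Kahane. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9, 1985.

[Kec95] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

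[KLNS07] I. Kaj, L. Leskelä, I. Norros, and V. Schmidt. Scaling limits for random fields with long-range dependence. *Ann. Probab.* 35, 528–550, 2007.

[KT08] I. Kaj and M. S. Taqqu. Convergence to fractional Brownian motion and to the Telecom process: the integral representation approach. In *In and Out of Equilibrium 2*. Birkhäuser, 2008.

[Les24] L. Leskelä. Information divergences and likelihood ratios of Poisson processes and point patterns. arXiv:2404.00294, 2024.

[Lie75] F. Liese. Eine informationstheoretische Bedingung für die Äquivalenz unbegrenzt teilbarer Punktprozesse. *Math. Nachr.* 70, 1975.

[LP18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.

[Ros18] J. Rosiński. Representations and isomorphism identities for infinitely divisible processes. *Ann. Probab.* 46, 3229–3274, 2018.

[Sha16] A. Shamov. On Gaussian multiplicative chaos. *J. Funct. Anal.* 270, 2016.

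[She65] L. A. Shepp. Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.* 36, 1965.

[Tak90] Y. Takahashi. Absolute continuity of Poisson random fields. *Publ. RIMS Kyoto Univ.* 26, 629–647, 1990.
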